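# Multi-Source Network Tomography under Arbitrary Model Violations using Selective Probes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-source tomography fits a model, usually a tree, to measurements between p end hosts while probing few of the pairs. Real networks violate such models, and existing guarantees for selective probing require the violations to be small or randomly placed. We allow an arbitrary fixed matrix of measurements and count the pairs on which the fitted model is wrong.**

We show that robustness to arbitrary violations costs only logarithmic factors in probes. Consider any model with values in a finite set $\Sigma$ such that, without violations, every subset of hosts can be reconstructed from $Q$ probes per host inside that subset. Then $O(Qp\,\epsilon^{-2}\log^4 p\,\log(p|\Sigma|))$ probes suffice, with high probability, to find a member of the model with at most $1+\epsilon$ times as many errors as the best member. There is no additive error. For small $\epsilon$ and large $p$, the bound is optimal over all models up to its logarithmic factors. For trees of degree $l$ with polynomially bounded integer distances it is $O(pl\,\epsilon^{-2}\log^5 p)$, with no balance condition. This algorithm is not computationally efficient. For trees with real edge lengths we also give a polynomial-time algorithm that uses $O(pl\log^2 p)$ probes and returns a tree, of unrestricted degree, whose error is within a factor $O(l)$ of that of the best tree of degree $l$.

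## I. Introduction

Services such as server selection need to know the distances between many end hosts, but measuring all pairs is too expensive in a large network. Multi-source tomography assumes that the distances follow a simple model, measures a few adaptively chosen pairs, and infers the rest. If the distances come from a tree of maximum degree $l$, then $O(pl\log p)$ probes determine all of them [1], [2], [3].

Internet measurements are only approximately tree-like [5]. Krishnamurthy and Singh [1] therefore asked for algorithms that combine low probing complexity with robustness to violations of the model. Their RISING algorithm uses $O(pl\log^2p)$ probes and tolerates persistently wrong measurements, provided that the tree is balanced and each pair is corrupted independently with small enough probability.

The causes of violations, however, do not act independently on pairs. A peering link shortens the routes between two whole groups of hosts, and an unresponsive host spoils a whole row of the matrix. Violations may also fall on exactly the pairs that a selective algorithm finds most informative. It is natural to drop the noise model and ask for a fit that is nearly as good as the best one available to an observer who measures everything.

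The difficulty is that the best fit may be wrong on only a tiny fraction of the pairs. A random sample of near-linear size may then contain none of the pairs that distinguish a good fit from a poor one, while an algorithm designed for exact data can be misled by a few wrong answers. We show that this difficulty can always be overcome, for a reason that has little to do with trees. All that matters is that the model can be reconstructed cheaply on every subset of the hosts.

Our contributions are the following.

1) For every model with values in a finite set $\Sigma$ we define a parameter $\kappa$, its *sensitivity*, which matches the per-host cost of noiseless reconstruction on the worst subset of hosts up to a factor $O(\log p)$. Our main algorithm finds a $(1+\epsilon)$-optimal fit to an arbitrary matrix with $O(\kappa p\,\epsilon^{-2}\log^4p\,\log(p|\Sigma|))$ probes. It applies, at finite precision, to trees of bounded degree, trees with direction-dependent delays, and Euclidean coordinates.
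2) We prove that some models need $\Omega(\kappa p/\epsilon^2)$ probes and that trees need $\Omega(p(l+\epsilon^{-2}))$, for small $\epsilon$ and large $p$.
3) For real-valued measurements we give a polynomial-time algorithm with the same probing complexity as RISING. It returns a tree, of unrestricted degree, with at most $O(l)$ times the error of the best tree of degree $l$.

Throughout, the error is the number of pairs on which the fit differs from the measurement. The main algorithm solves a very large linear program, so the first result concerns probes and not running time.

Section II reviews related work, and Section III states the problem and defines sensitivity. Section IV-A presents the polynomial-time algorithm and Section IV-B the main algorithm. Section V contains the lower bounds, and Section VI concludes. The technical lemmas are proved in the Appendix.

## II. Related Work

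Selective reconstruction of exact trees goes back to Pearl and Tarsi [2] and Hein [3], and was extended to small additive noise in [4] and [1]. Independent persistent errors are treated for balanced trees in [7] and [1]. Those results recover individual internal nodes under a constant rate of random errors. Ours do not imply this, since the best fit can then have order $p^2$ errors. Sequoia [5] and Vivaldi [6] fit trees and coordinates from few probes, without a guarantee relative to the best fit.

Minimizing the number of disagreements has been studied when the whole matrix is available. Constant-factor approximations are known for ultrametrics [8], [10] and for tree metrics [9], where the problem is APX-hard. The streaming algorithms of [11] use near-linear memory but see every pair, and the parameterized algorithm of [12] also takes the full matrix as input. Property testers [13] read few entries but do not return a fit. We know of no earlier multiplicative guarantee for this objective on trees of bounded degree with $o(p^2)$ probes.

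The closest results are in agnostic active learning. Ailon [14] and Ailon, Begleiter and Ezra [15] obtain $(1+\epsilon)$-optimal rankings from a near-linear number of comparisons, and [15] also treats clusterings with few clusters. Their sampling schemes are tailored to those two classes. The bounds for general classes in [15], [16], [17] are products of two complexity measures, such as the optimal number of queries and the logarithm of the size of the class. For trees both factors can be of order $p$, so the product is no better than probing every pair. This obstruction is pointed out for rankings in [15]. Our theorem avoids the product for every pairwise model of low sensitivity.

We use several known ideas. The first algorithm combines the reduction from tree metrics to ultrametrics [19], [9] with random pivoting [18], [8]. Lemma 4.4 and the sampling step of Lemma 4.5 are backwards analyses in the style of [20], [21]. The term *container* is from [22], [23], and a related trade-off between size and description length appears for codes in [24]. Bounding regret by information gain is due to Russo and Van Roy [25], and Bubeck et al. [26] combined it with the minimax theorem. Repeatedly improving a reference solution follows [15]. The new ingredients of the main algorithm are the containers built from landmark hosts and a probing rule that seeks information about containers of all sizes at once.

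## III. Background and Problem Formulation

Let $\mathcal X$ be a set of $p\ge3$ hosts and $\mathcal P$ the set of its $m=\binom p2$ pairs. The network is an arbitrary function $d$ on $\mathcal P$, fixed before the algorithm runs. Probing a pair $e$ reveals $d(e)$. A **model** is a known nonempty set $\mathcal H$ of functions on $\mathcal P$. We write

$$\operatorname{dist}(f,g)=|\{e\in\mathcal P:f(e)\ne g(e)\}|,\qquad \operatorname{err}(h)=\operatorname{dist}(h,d),\qquad \mathrm{OPT}=\min_{h\in\mathcal H}\operatorname{err}(h).$$

Except in Section IV-A, $d$ and the members of $\mathcal H$ take values in a finite set $\Sigma$ with $|\Sigma|\geq2$. Hop counts and latencies recorded at a fixed precision are of this kind.

**Problem 1.** *Given $\mathcal H$ and $\epsilon\in(0,1]$, find $h\in\mathcal H$ with $\operatorname{err}(h)\le(1+\epsilon)\mathrm{OPT}$ using as few probes as possible.*

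The algorithm is not told OPT. When $\mathrm{OPT}=0$, it must recover $d$ exactly.

**Definition 1** (Sensitivity)**.** *Let $h\in\mathcal H$ and $U\subseteq\mathcal X$. A pair $e\subseteq U$ is **free** for $h$ in $U$ if some $g\in\mathcal H$ differs from $h$ on $e$ and agrees with $h$ on every other pair inside $U$. The **sensitivity** of $\mathcal H$ is the least $\kappa\ge1$ such that, for all $h$ and $U$, at most $\kappa|U|$ pairs are free for $h$ in $U$.*

As in decision tree complexity [27], sensitivity bounds the cost of the noiseless problem from below.

**Proposition 1.** *Suppose a randomized algorithm probes only pairs inside $U$ and, whenever $d\in\mathcal H$, recovers $d$ on $U$ with probability at least $2/3$. Then its expected number of probes on $d=h$ is at least one third of the number of pairs free for $h$ in $U$.*

*Proof:* Let $g$ witness that $e$ is free. The algorithm outputs the restriction of $h$ with probability at least $2/3$ on input $h$ and at most $1/3$ on input $g$. With the same random bits, the two runs coincide until $e$ is probed. So $e$ is probed with probability at least $1/3$. ∎

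Conversely, $2\kappa\ln p$ expected probes per host always suffice in the noiseless case (Lemma 4.4).

A **tree metric of degree $l$**, where $l\ge3$, is the distance function of a tree with leaf set $\mathcal X$, positive edge lengths and maximum degree at most $l$. Every tree metric $h$ satisfies the four-point condition: the two largest of $h(x,y)+h(u,v)$, $h(x,u)+h(y,v)$ and $h(x,v)+h(y,u)$ are equal.

**Proposition 2.** *The following models, restricted to their members with values in $\Sigma$, have the stated sensitivity.*

1) *Tree metrics of degree $l$: $\kappa\le l/2$.*
2) *Trees of degree $l$ in which each edge has a positive delay in each direction, and a probe returns both one-way delays: $\kappa\le l/2$.*
3) *Squared distances between points of $\mathbb R^q$: $\kappa\le q+1$.*

*Proof:* Sets with $|U|\le2$ contain at most one pair, so let $|U|\ge3$.

1) Take the subtree spanned by $U$ and suppress its nodes of degree two. Suppose $x$ and $y$ have different neighbors in it. Choose hosts $u,v\in U$ that branch off the path from $x$ to $y$ at the neighbor of $x$ and at the neighbor of $y$, respectively. Then $h(x,u)+h(y,v)<h(x,v)+h(y,u)$. By the four-point condition, any tree metric that agrees with $h$ on the other five pairs of these hosts assigns $h(x,v)+h(y,u)-h(u,v)$ to $\{x,y\}$. Thus only siblings form free pairs, and each host has at most $l-1$ siblings.

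2) The difference of the two one-way delays has the form $\phi(y)-\phi(x)$, so it is determined by the pairs $\{x,z\}$ and $\{y,z\}$ for any third host $z$. Their sum is a tree metric, to which part 1 applies.

3) Let $B\subseteq U$ be an affine basis for the points of $U$, so $|B|\le q+1$. For $x,y\notin B$, write $x=\sum_{z\in B}\lambda_zz$ with $\sum_z\lambda_z=1$. For any point $u$, the quantity $\|u-\sum_z\lambda_zz\|^2$ is a function of the squared distances within $B\cup\{u\}$. Taking $u=x$ shows that the same affine relation holds in every configuration that agrees with $h$ on $B\cup\{x\}$. Taking $u=y$ then determines $\|x-y\|^2$. Hence every free pair meets $B$. ∎

**Remark** Peering links cannot simply be added to the model. In a tree with all edge lengths 2, join the midpoints of the pendant edges of $x$ and $y$ by a link of length $h(x,y)-3$. This changes the distance between $x$ and $y$ and no other distance between hosts. So in the model of trees with one extra link every pair can be free, and exact reconstruction takes $\Omega(p^2)$ probes.

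## IV. Algorithms

We present two algorithms. PIVOTVOTE is specific to trees and runs in polynomial time. ROBUSTFIT solves Problem 1 for every model.

### A. Trees in Polynomial Time

In this subsection $d$ takes arbitrary nonnegative real values. Fix a root host $r$, and for hosts $x\ne y$ other than $r$ let

$$s(x,y)=d(r,x)+d(r,y)-d(x,y),\qquad s(x,x)=\infty .$$

In an exact tree, $s(x,y)$ is twice the depth of the lowest common ancestor of $x$ and $y$. If a pivot $v$ has $s(v,x)\ne s(v,y)$, then $s(x,y)$ is the smaller of these two values. Random pivoting uses this rule to infer distances. A violation can make one run wrong on many pairs, but we show that few pairs are wrong in a large fraction of the runs. We therefore take a separate vote for each pair.

The last step uses a result of Kipouridis [9, Corollary 7]: given a complete nonnegative matrix, one can find in polynomial time a tree metric whose number of disagreements with it is within an absolute constant factor $c_0$ of the minimum over all tree metrics. In that result, and hence in our output, the degree is unrestricted and hosts may coincide or sit at internal nodes.

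**Algorithm 1** PIVOTVOTE($\mathcal X,d,l$)

1. Perform $\lceil24\ln p\rceil$ independent runs of steps (a)–(c).
   - (a) Choose $r\in\mathcal X$ uniformly. Probe and record $d(r,x)$ for all $x\in Y=\mathcal X\setminus\{r\}$.
   - (b) Order $Y$ uniformly at random, and start with the single cell $Y$.
   - (c) For $\lceil8l\ln(16m)\rceil$ rounds, treat each cell of size at least two as follows. Let $v$ be its first host. Probe all pairs between $v$ and the rest of the cell, and split the cell by the value of $s(v,\cdot)$. For each pair $\{x,y\}$ that is separated, record $d(r,x)+d(r,y)-\min\{s(v,x),s(v,y)\}$.
2. If more than half of the runs recorded the same nonnegative value for $e$, let $\hat d(e)$ be that value. Otherwise let $\hat d(e)=0$.
3. Return the tree metric obtained by applying [9] to $\hat d$.

**Theorem 1.** *There is an absolute constant $c$ such that, for every $d$ and every tree metric $d_{\mathcal T}$ of degree $l$, the output of PIVOTVOTE has error at most $cl\cdot\operatorname{err}(d_{\mathcal T})$ with probability at least $1-1/p$.*

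*Proof:* Let $k=\operatorname{err}(d_{\mathcal T})$, and call a pair *violated* if $d$ and $d_{\mathcal T}$ differ on it. Given $r$, call a pair *marked* if it is violated or contains a host $x$ for which $\{r,x\}$ is violated. Let $k_r$ be the number of marked pairs. The root lies in $2k/p$ violated pairs on average, so $\mathbb E k_r\le3k$.

By Lemma 4.2, given $r$ there is a set of $O(lk_r)$ *unsafe* pairs such that any other pair receives a record different from $d_{\mathcal T}$ with probability at most $1/12$. By Lemma 4.3, the expected number of pairs without a record is at most $1/16+48lk$.

Call a pair *bad* if, in one run, it is unsafe with probability above $1/12$ or has no record with probability above $1/12$. There are at most $O(lk)+3/4$ bad pairs. This count is an integer, so it is $O(lk)$, also when $k=0$.

Every other pair $e$ receives the record $d_{\mathcal T}(e)$ with probability at least $3/4$ in each run. By Hoeffding's inequality its vote fails with probability at most $p^{-3}$. So with probability at least $1-1/p$ we have $\operatorname{dist}(\hat d,d_{\mathcal T})=O(lk)$. The output is within $c_0\operatorname{dist}(\hat d,d_{\mathcal T})$ of $\hat d$, and the triangle inequality finishes the proof. ∎

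**Theorem 2.** *PIVOTVOTE uses $O(pl\log^2p)$ probes and runs in polynomial time.*

*Proof:* There are $O(\log p)$ runs of $O(l\log p)$ rounds. The cells are disjoint, so each round uses at most $p$ probes, as does step (a). Steps 2 and 3 use none. We may assume $l\le p$, so all steps take polynomial time. ∎

### B. Arbitrary Models

The main algorithm repeatedly improves a reference fit $h_0$ whose error is at most $K$. Let $h^*$ be a best fit. The useful probes are the pairs on which both $d$ and $h^*$ differ from $h_0$. There are at most $K$ of these among the $m$ pairs, and we have to locate them.

We do so using *containers*, which are sets of pairs that include every pair on which $h^*$ differs from $h_0$. Make each host a landmark with probability $\rho$. The values of $h^*$ on the pairs that meet a landmark determine its values on all but about $\kappa p/\rho$ pairs. They also have a short description, because only about $\rho K$ of them differ from $h_0$. So for every $a\ge1$ there is a container of size about $aK$ that is described by about $\kappa p/a$ symbols.

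These two quantities balance. In a region of size $aK$ it takes about $a$ probes to find an error of $h_0$, but only about $\kappa p/a$ symbols must be learned to narrow the region further. Each scale should therefore cost about $\kappa p$ probes. The landmarks serve only to describe $h^*$, so it does not matter whether their measurements are violated.

To make this precise, fix $h_0\in\mathcal H$, $K\ge1$ and $\gamma\in(0,1)$, and put

$$b=\ln(m|\Sigma|),\qquad J=\lceil\log_2m\rceil,\qquad T=\lceil4256\,J^2\kappa pb/\gamma^2\rceil .$$

Consider the following finite zero-sum game. The prober picks a decision tree that makes at most $T$ probes and outputs some $h\in\mathcal H$. The adversary picks $d$ with $\operatorname{dist}(d,h_0)\le K$. The prober pays $\operatorname{err}(h)-\mathrm{OPT}$.

**Algorithm 2** ROBUSTFIT($\mathcal H,d,\epsilon$)

1. Let $\gamma=\epsilon/40$, $L=\lfloor\log_2m\rfloor$ and $K_i=m/2^i$. Choose any $h_0\in\mathcal H$.
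2. For $i=0,\dots,L$, make $\lceil3\log_2p\rceil$ independent calls to REFINE($h_i,K_i,\gamma$), and let $h_{i+1}$ be the result of SELECT on their outputs.
3. Return the result of SELECT on $h_1,\dots,h_{L+1}$.

**Algorithm 3** REFINE($h_0,K,\gamma$)

1. Compute an optimal mixed strategy for the prober by linear programming. This uses no probes.
2. Draw a decision tree from that strategy, run it on $d$, and return its output.

**Algorithm 4** SELECT($g_1,\dots,g_n$)

1. For all $i,j$ with $g_i\ne g_j$, probe $\lceil2\gamma^{-2}\ln(2n^2p^3)\rceil$ pairs drawn independently and uniformly from those on which $g_i$ and $g_j$ differ.
2. Let $\hat\Delta_{ij}$ be $\operatorname{dist}(g_i,g_j)$ times the sample mean of $\mathbf 1[g_i(e)\ne d(e)]-\mathbf 1[g_j(e)\ne d(e)]$. Let $\hat\Delta_{ij}=0$ if $g_i=g_j$.
3. Return a $g_i$ with $\hat\Delta_{ij}\le\gamma\operatorname{dist}(g_i,g_j)$ for all $j$, or $g_1$ if there is none.

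**Theorem 3.** *For every model $\mathcal H\subseteq\Sigma^{\mathcal P}$, every $d\in\Sigma^{\mathcal P}$ and every $\epsilon\in(0,1]$, with probability at least $1-1/p$, ROBUSTFIT returns $h\in\mathcal H$ with $\operatorname{err}(h)\le(1+\epsilon)\mathrm{OPT}$.*

*Proof:* Lemma 4.7 shows that the value of the game is at most $\gamma K$. Suppose that $\operatorname{err}(h_i)\le K_i$. The payment is nonnegative, so by Markov's inequality each call to REFINE in stage $i$ has error at most $\mathrm{OPT}+2\gamma K_i$ with probability at least $1/2$. By Lemma 4.8, SELECT loses a factor of at most $1+5\gamma$, except with probability $p^{-3}$. Hence, except with probability $2p^{-3}$,

$$\operatorname{err}(h_i)\le K_i\quad\Longrightarrow\quad\operatorname{err}(h_{i+1})\le(1+5\gamma)(\mathrm{OPT}+2\gamma K_i).\tag{1}$$

Since $2L+3\le p^2$, with probability at least $1-1/p$ the implication (1) holds in every stage and the final selection succeeds. Assume this event.

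Initially $\operatorname{err}(h_0)\le m=K_0$. If $\operatorname{err}(h_i)\le K_i$ for all $i\le L+1$, then $h_{L+1}$ has error zero because $K_{L+1}<1$, and so does the output.

Otherwise let $i+1$ be the first index with $\operatorname{err}(h_{i+1})>K_{i+1}=K_i/2$. From (1) and $\gamma\le1/40$,

$$\mathrm{OPT}>\left(\tfrac49-\tfrac1{20}\right)K_i>K_i/3 .$$

Using (1) again gives $\operatorname{err}(h_{i+1})\le(1+5\gamma)(1+6\gamma)\mathrm{OPT}$. The output therefore has error at most

$$(1+5\gamma)^2(1+6\gamma)\,\mathrm{OPT}\le\exp(16\gamma)\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.\qquad∎$$

**Theorem 4.** *On a model of sensitivity $\kappa$, ROBUSTFIT uses $O(\kappa p\,\epsilon^{-2}\log^4p\,\log(p|\Sigma|))$ probes.*

*Proof:* There are $O(\log^2p)$ calls to REFINE. Each makes at most $T=O(\kappa pb\,\epsilon^{-2}\log^2p)$ probes, whether or not $\operatorname{err}(h_i)\le K_i$. The calls to SELECT use $O(\epsilon^{-2}\log^4p)$ probes in total. ∎

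Combining Theorems 3 and 4 with Propositions 1 and 2 gives our main conclusions.

**Corollary 1.** *Let $\mathcal H\subseteq\Sigma^{\mathcal P}$ and $Q\ge1$. Suppose that for every $U\subseteq\mathcal X$ some algorithm recovers each $d\in\mathcal H$ on $U$, with probability at least $2/3$, from at most $Q|U|$ expected probes inside $U$. Then Problem 1 can be solved for every $d\in\Sigma^{\mathcal P}$, with probability at least $1-1/p$, using*

$$O\!\left(Qp\,\epsilon^{-2}\log^4p\,\log(p|\Sigma|)\right)\text{ probes.}$$

**Corollary 2.** *If $|\Sigma|$ is polynomial in $p$, then Problem 1 can be solved with probability at least $1-1/p$ using $O(pl\,\epsilon^{-2}\log^5p)$ probes for either tree model of Proposition 2, and $O(pq\,\epsilon^{-2}\log^5p)$ probes for the Euclidean model.*

Restricting a model to a subset of hosts does not increase its sensitivity, and any solution of Problem 1 reconstructs exact data. So for fixed $\epsilon$ and polynomial $|\Sigma|$, the per-host costs of exact reconstruction and of Problem 1, each maximized over subsets of hosts, both equal $\kappa$ up to factors polylogarithmic in $p$.

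**Remark** The hypothesis on subsets in Corollary 1 cannot be dropped. Reserve $t=\lceil\log_2m\rceil$ pairs as an address, and form $\Theta(p^2/\log p)$ disjoint blocks of $2t$ pairs from the rest. Let $h_i$ spell $i$ on the address, equal 1 on block $i$, and equal 0 elsewhere. Exact reconstruction on $\mathcal X$ takes $t$ probes. Now let $d$ be $h_i$ with its address set to zero. Then $h_i$ has error at most $t$ and every other member has error at least $4t$. Solving Problem 1 requires finding block $i$, which takes $\Omega(p^2/\log p)$ probes.

## V. Lower Bounds

We now show that the factor $\kappa p/\epsilon^2$ in Theorem 4 cannot be improved in general. For trees, the bound is optimal up to logarithmic factors when $l$ or $\epsilon$ is fixed.

**Theorem 5.** *Let $\epsilon\le1/48$, and consider algorithms that solve Problem 1 for every $d$ with probability at least $1-1/p$.*

1) *For every integer $\kappa\ge1$ and every multiple $p$ of $2\kappa$ with $p\ge\kappa/\epsilon^3$, some model over $\{0,1\}$ of sensitivity at most $\kappa$ requires $\Omega(\kappa p/\epsilon^2)$ probes in the worst case.*
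2) *If $p\ge\max\{l,\epsilon^{-3}\}$ and $\Sigma=\{1,\dots,M\}$ with $M\ge2p$, then tree metrics of degree $l$ require $\Omega(p(l+\epsilon^{-2}))$ probes in the worst case.*

*Proof:* Suppose there are disjoint sets $E_1,\dots,E_n$ of $w$ pairs each, with $nw\ge m/2$, and members $h_\sigma\in\mathcal H$ for $\sigma\in\{0,1\}^n$ with the following property. For $e\in E_i$, the value $h_\sigma(e)$ depends only on $\sigma_i$ and changes when $\sigma_i$ does. We claim that $\Omega(\min\{n/\epsilon^2,\epsilon m\})$ probes are needed.

Let $\beta=12\epsilon\le1/4$ and draw $\sigma$ uniformly. Given $\sigma$, draw the values of $d$ independently. For $e\in E_i$, let $d(e)=h_\sigma(e)$ with probability $1/2+\beta$, and otherwise use the value for the opposite bit. Outside $E=\bigcup_iE_i$, let $d(e)$ be uniform on $\Sigma$. Suppose an algorithm makes at most $Q\le n/(32\beta^2)$ probes, of which $Q_i$ are distinct probes in $E_i$, and outputs $\hat h$.

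The two possible laws of a value in $E_i$ have relative entropy $2\beta\ln\frac{1+2\beta}{1-2\beta}\le16\beta^2$. Let $\tau_i$ be the total variation distance between the laws of $\hat h$ given $\sigma_i=0$ and given $\sigma_i=1$. The chain rule and Pinsker's inequality, applied in both directions and averaged, give $\tau_i^2\le8\beta^2\,\mathbb EQ_i$. So the mean of the $\tau_i$ is at most $1/2$, and

$$\sum_{e\in E}\mathbb P[\hat h(e)\ne h_\sigma(e)]\ge w\sum_i\frac{1-\tau_i}2\ge\frac m8 .$$

Condition on $\sigma$ and the whole run of the algorithm. Unprobed values keep their original laws. An unprobed pair outside $E$ therefore contributes zero to the expectation of $\operatorname{err}(\hat h)-\operatorname{err}(h_\sigma)$, and an unprobed pair in $E$ contributes at least $2\beta\,\mathbf 1[\hat h(e)\ne h_\sigma(e)]$. A probed pair contributes at least $-1$. Thus

$$\mathbb E[\operatorname{err}(\hat h)-\operatorname{err}(h_\sigma)]\ge\beta m/4-2Q=3\epsilon m-2Q .$$

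The guarantee of the algorithm bounds the left side by $\epsilon m+m/p\le2\epsilon m$. Hence $Q\ge\epsilon m/2$, which proves the claim.

1) Split the hosts into halves $A$ and $B$, and split $B$ into equal groups $B_1,\dots,B_\kappa$. The model consists of all functions that are constant on each set $\{x\}\times B_j$ with $x\in A$, and zero elsewhere. A free pair in $U$ must join some $x\in A$ to the only member of some $B_j$ in $U$, so the sensitivity is at most $\kappa$. Apply the claim with $n=\kappa p/2$.

2) Split the hosts as evenly as possible into $A$ and $B$. Take a tree of degree three with unit lengths, and lengthen the pendant edge of each $x\in A$ by $\sigma_x$. The claim with $E_x=\{x\}\times B$ gives $\Omega(p/\epsilon^2)$.

For $l\ge4$, also take a path of internal nodes that each carry $l-2$ hosts, except that the last may carry fewer. Give every edge length 2. Merging the inner halves of the pendant edges of two siblings changes only the distance between them. So at least $p(l-3)/4$ pairs are free in $\mathcal X$, and Proposition 1 gives $\Omega(pl)$. All distances used are integers in $\{1,\dots,2p\}$. ∎

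## VI. Conclusion

For models over a finite set of values, cheap exact reconstruction on every subset of hosts implies cheap near-optimal fitting of arbitrary measurements. In particular, a tree of bounded degree with nearly the fewest wrong distances can be found from a near-linear number of probes, without assuming that the tree is balanced or that the violations are random.

Two questions remain open. One is whether the factor $1+\epsilon$ can be reached in polynomial time for trees of fixed degree. The other is the joint dependence on $l$ and $\epsilon$ for trees, which our bounds place between $l+\epsilon^{-2}$ and $l\epsilon^{-2}$ probes per host, up to logarithmic factors.

## Appendix

### A. One Run of PIVOTVOTE

Fix $r$, root $\mathcal T$ at $r$, and define $s_{\mathcal T}$ from $d_{\mathcal T}$ as $s$ was defined from $d$. The two agree on unmarked pairs. Let $\Delta_z$ be the number of marked pairs containing $z$, so that $\sum_z\Delta_z=2k_r$.

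The *cluster* of a node is the set of hosts of $Y$ at or below it. For distinct $x,y\in Y$, consider the two children of their lowest common ancestor whose clusters contain $x$ and $y$. Let $G(x,y)$ be the union of these two clusters. We use two facts:

- If $u\in Y\setminus G(x,y)$, then $s_{\mathcal T}(u,\cdot)$ is constant on $G(x,y)$.
- If $v\in G(x,y)$, then $s_{\mathcal T}(v,x)\ne s_{\mathcal T}(v,y)$, and the smaller value is $s_{\mathcal T}(x,y)$.

**Lemma 4.1** (Counting)**.** *For $W\subseteq Y$, $x\in W$ and $t\ge0$, at most $lt$ hosts $y\in W\setminus\{x\}$ satisfy $|G(x,y)\cap W|\le t$.*

*Proof:* If $t<1$ there are none. Otherwise let $a$ be the highest ancestor of $x$, possibly $x$ itself, whose cluster has at most $t$ hosts of $W$. Each such $y$ lies in the cluster of $a$, or in the cluster of a sibling of $a$ that also has at most $t$ hosts of $W$. There are at most $l$ of these clusters. ∎

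**Lemma 4.2** (Wrong Records)**.** *Given $r$, all but $O(lk_r)$ pairs receive a record different from $d_{\mathcal T}$ with probability at most $1/12$.*

*Proof:* Declare all marked pairs unsafe. Unmarked pairs containing $r$ are recorded correctly. For $\{x,y\}\subseteq Y$, write $G=G(x,y)$ and $w=|G|$, and call $z\in G$ *heavy* if $w\le48\Delta_z$. Declare the pair unsafe also if $x$ or $y$ is heavy, or if more than $w/48$ hosts of $G$ are heavy.

Let $Z$ count the ordered pairs $(z,y)$ of distinct hosts in $Y$ with $|G(z,y)|\le48\Delta_z$. Lemma 4.1 gives $Z\le96lk_r$. At most $Z$ pairs have a heavy endpoint. Next, let $A$ and $B$ be sibling clusters with $w=|A|+|B|$, containing $n_A$ and $n_B$ heavy hosts. The pairs between them contribute $n_A|B|+n_B|A|$ to $Z$. If $n_A+n_B>w/48$, this is at least $\frac w{48}\min\{|A|,|B|\}\ge|A||B|/48$. So there are at most $k_r+49Z=O(lk_r)$ unsafe pairs.

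Now let $\{x,y\}\subseteq Y$ be safe, and let $v$ be the first host of $G$ in the random order. Consider two events.

- Some host equal to or preceding $v$ forms a marked pair with $x$ or $y$. A given host equals or precedes $v$ with probability at most $1/w$, so this event has probability at most $(\Delta_x+\Delta_y)/w\le2/48$.
- Some host preceding $v$ forms a marked pair with $v$. The host $v$ is uniform in $G$, so it is heavy with probability at most $1/48$. Given its identity, a host outside $G$ precedes it with probability $1/(w+1)$. So this event also has probability at most $2/48$.

Suppose neither event occurs. Every pivot $u$ preceding $v$ lies outside $G$ and has $s(u,x)=s(u,y)=s(u,v)$. So $x$, $y$ and $v$ stay in one cell until $v$ is its pivot or the run ends. In the first case the pair receives the record $d_{\mathcal T}(x,y)$, and in the second it receives none. ∎

**Lemma 4.3** (Missing Records)**.** *Given $r$, the expected number of pairs without a record is at most $1/16+16lk_r$.*

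*Proof:* Condition on the pivots of the earlier rounds, and let $W$ be a cell of size $n\ge2$. The conditioning is invariant under permutations of $W$, so the next pivot is uniform in $W$.

By Lemma 4.1, at least half of the pairs in $W$ have $|G(x,y)\cap W|>(n-1)/(2l)$. Splitting by $s_{\mathcal T}$ would therefore separate at least $\binom n2/(8l)$ pairs in expectation. A marked pair in $W$ matters only when one of its two hosts is the pivot, and it then affects at most $n-1$ pairs. So it lowers this expectation by at most 2.

If $u_t$ is the expected number of pairs that share a cell after $t$ rounds, then $u_{t+1}\le(1-\frac1{8l})u_t+2k_r$. Hence $u_t\le m\exp(-t/(8l))+16lk_r$. ∎

### B. The Refinement Step

We write $H$ for entropy and $I$ for mutual information, both with natural logarithms.

**Lemma 4.4** (Model Size)**.** *Any $d\in\mathcal H$ can be recovered with at most $2\kappa p\ln p$ expected probes. Consequently $\ln|\mathcal H|\le2\kappa p\ln p\,\ln|\Sigma|$.*

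*Proof:* Order the hosts at random as $x_1,\dots,x_p$, and process the pairs $\{x_i,x_j\}$, $i<j$, in lexicographic order. Probe a pair only if the members of $\mathcal H$ that match all earlier values disagree on it.

Every other pair inside $U=\{x_1,\dots,x_i,x_j\}$ precedes $\{x_i,x_j\}$. So this pair is probed only if it is free for $d$ in $U$. Given the set $U$, the pair is uniform among its $\binom{i+1}2$ pairs, so it is free with probability at most $2\kappa/i$. The expected number of probes is at most $\sum_{i<p}2\kappa(p-i)/i\le2\kappa p\ln p$.

Some fixed order achieves this bound on average over $d\in\mathcal H$. It gives a decision tree with $|\mathcal H|$ leaves and at most $|\Sigma|$ children per node. The average depth of such a tree is at least $\ln|\mathcal H|/\ln|\Sigma|$. ∎

Now fix $h_0\in\mathcal H$ and $K\ge1$, and let $\mathcal B=\{d\in\Sigma^{\mathcal P}:\operatorname{dist}(d,h_0)\le K\}$. For each $d\in\mathcal B$ fix a best fit $h^*=h^*(d)$, and put

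$$N=\{e:d(e)\ne h_0(e)\},\qquad D=\{e:h^*(e)\ne h_0(e)\}.$$

Then $|N|\le K$ and $|D|\le\operatorname{err}(h^*)+\operatorname{err}(h_0)\le2K$.

**Lemma 4.5** (Containers)**.** *For every distribution of $d$ on $\mathcal B$ and every $a\ge1$, there is a set $C\subseteq\mathcal P$, determined by $h^*$, such that*

$$D\subseteq C,\qquad\mathbb E|C|\le4aK,\qquad H(C)\le12\kappa pb/a .$$

*Proof:* Give the value $h_0(e)$ weight 1 and every other value weight $1/(m|\Sigma|)$. The weights sum to at most $1+1/m$, so Gibbs' inequality gives $H(h^*(e))\le b\,\mathbb P[e\in D]+1/m$. Summing over pairs,

$$\sum_eH(h^*(e))\le2Kb+1\le3Kb.\tag{2}$$

Let $\rho=\kappa p/(aK)$. If $\rho\ge1$, then $C=D$ works by (2). Otherwise let $S$ contain each host with probability $\rho$, independently of the other hosts and of $d$. Define

$$C_S=\{e:\ g(e)\ne h_0(e)\text{ for some }g\in\mathcal H\text{ that agrees with }h^*\text{ on all pairs meeting }S\}.$$

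Taking $g=h^*$ shows that $D\subseteq C_S$.

For fixed $S$, the set $C_S$ is determined by the values of $h^*$ on the pairs meeting $S$. Each pair meets $S$ with probability at most $2\rho$. By subadditivity of entropy and (2),

$$\mathbb E_S\,H(C_S)\le6\rho Kb=6\kappa pb/a.\tag{3}$$

Next fix $h^*$. If $e\in C_S\setminus D$, its witness $g$ differs from $h^*$ on $e$. Every other pair inside $S\cup e$ meets $S$, so $e$ is free for $h^*$ in $S\cup e$. Let $\pi_e$ be the probability of this last event. It depends only on $S\setminus e$, so it is independent of the event $e\subseteq S$. Therefore

$$\rho^2\sum_e\pi_e=\mathbb E_S\big[\text{number of pairs free for }h^*\text{ in }S\big]\le\kappa\,\mathbb E|S|=\kappa\rho p,$$

and so

$$\mathbb E_S\,\mathbb E|C_S\setminus D|\le\kappa p/\rho=aK.\tag{4}$$

Divide (3) and (4) by their right-hand sides and add them. Some fixed $S$ makes the sum at most 2. For that $S$ we have $H(C_S)\le12\kappa pb/a$ and $\mathbb E|C_S|\le2K+2aK\le4aK$. ∎

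The next lemma says that if no single probe is informative about $h^*$ or any of its containers, then a good fit is already known.

**Lemma 4.6** (Information)**.** *Let $d$ have any distribution on $\mathcal B$. Let $C_1,\dots,C_J$ be sets determined by $h^*$ that contain $D$, and let*

$$\Gamma=\max_{e\in\mathcal P}\Big[I(d(e);h^*)+\sum_{j=1}^J2^jI(d(e);C_j)\Big].$$

*Then for every $\eta\in(0,1]$,*

$$\min_{h\in\mathcal H}\mathbb E[\operatorname{err}(h)-\mathrm{OPT}]\le\frac{2\Gamma K}\eta+6\eta K+8\eta\sum_{j=1}^J2^{-j}\,\mathbb E|C_j| .$$

*Proof:* Let $X$ and $Z$ be finite random variables, let $Z'$ be a copy of $Z$ independent of $X$, and let $0\le\psi\le1$. The variational formula for relative entropy gives $\mathbb E\psi(X,Z)\le I(X;Z)+\ln\mathbb E\exp\psi(X,Z')$. Since $\exp(t)\le1+t+t^2$ on $[0,1]$,

$$\mathbb E\psi(X,Z)\le I(X;Z)+\mathbb E\psi(X,Z')+\mathbb E\psi(X,Z')^2.\tag{5}$$

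Let $h'$ be a copy of $h^*$ independent of $d$. The minimum in the lemma is at most

$$\mathbb E[\operatorname{err}(h')-\operatorname{err}(h^*)]=\sum_eR_e,\qquad R_e=\mathbb P[d(e)=h^*(e)]-\mathbb P[d(e)=h'(e)].$$

For $u,v\in\Sigma$ define

$$\varphi_e(u,v)=\mathbf 1[u=v]-\mathbf 1[u=h_0(e)]+\mathbf 1[v\ne h_0(e)].$$

The last two terms each depend on only one argument, so

$$R_e=\mathbb E\varphi_e(d(e),h^*(e))-\mathbb E\varphi_e(d(e),h'(e)).$$

Moreover, $\varphi_e(u,v)=0$ if $u$ or $v$ equals $h_0(e)$, and $\varphi_e(u,v)\in\{1,2\}$ otherwise. Let $\nu_e=\mathbb P[e\in N]$. We distinguish three cases.

*Case 1: $\nu_e\ge\eta$.* Let $\lambda=\eta/(2\nu_e)\le1/2$, and apply (5) with $X=d(e)$, $Z=h^*$ and $\psi=\lambda\varphi_e(d(e),h^*(e))$. This gives $\lambda R_e\le\Gamma+4\lambda^2\nu_e\,\mathbb P[e\in D]$, that is,

$$R_e\le2\Gamma\nu_e/\eta+2\eta\,\mathbb P[e\in D].$$

*Case 2: $2^{-j}\eta\le\nu_e<2^{1-j}\eta$ for some $j\in\{1,\dots,J\}$.* Since $\varphi_e\ge0$ and $D\subseteq C_j$, we have $R_e\le2\,\mathbb P[e\in N\cap C_j]$. Apply (5) with $X=d(e)$, $Z=C_j$ and $\psi=\mathbf 1[e\in N]\,\mathbf 1[e\in C_j]$. Using $I(d(e);C_j)\le2^{-j}\Gamma\le\Gamma\nu_e/\eta$, we get

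$$R_e\le2I(d(e);C_j)+4\nu_e\,\mathbb P[e\in C_j]\le2\Gamma\nu_e/\eta+8\eta\,2^{-j}\,\mathbb P[e\in C_j].$$

*Case 3: $\nu_e<2^{-J}\eta$.* Here $R_e\le2\nu_e\le2\eta/m$.

Sum over all pairs, using $\sum_e\nu_e\le K$, $\mathbb E|D|\le2K$ and $K\ge1$. ∎

**Lemma 4.7** (Refinement)**.** *The game of Section IV-B has value at most $\gamma K$. Thus, for every $d\in\mathcal B$, the output $h$ of REFINE($h_0,K,\gamma$) satisfies $\mathbb E\operatorname{err}(h)\le\mathrm{OPT}+\gamma K$.*

*Proof:* By the minimax theorem for finite games, it suffices to find, for each distribution of $d$ on $\mathcal B$, a decision tree with expected payment at most $\gamma K$.

Fix such a distribution, and let $C_j$ be given by Lemma 4.5 with $a=2^j$, for $j=1,\dots,J$. These functions of $h^*$ stay fixed from now on. After $t$ probes, let $\Gamma_t$ be the quantity of Lemma 4.6 for the conditional distribution of $d$ given the answers so far. The next probe is a pair that attains the maximum.

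Each probe is determined by the earlier answers. So its expected conditional mutual information with a variable equals the drop in the conditional entropy of that variable. Summing these drops and using Lemmas 4.4 and 4.5,

$$\sum_{t=0}^{T-1}\mathbb E\Gamma_t\le H(h^*)+\sum_{j=1}^J2^jH(C_j)\le2\kappa p\ln p\,\ln|\Sigma|+12J\kappa pb\le14J\kappa pb .$$

Hence some fixed $t<T$ has $\mathbb E\Gamma_t\le14J\kappa pb/T$. Stop after $t$ probes and output the member of $\mathcal H$ with the least conditional expected error.

Apply Lemma 4.6 to the conditional distribution and average over the answers. The conditional expectation of $|C_j|$ averages to $\mathbb E|C_j|\le4\cdot2^jK$. So the expected payment is at most

$$\frac{28J\kappa pb}{\eta T}K+6\eta K+32\eta JK\le\left(\frac{28J\kappa pb}{\eta T}+38\eta J\right)K .$$

Take $\eta=\gamma/(76J)$. By the choice of $T$, each term in parentheses is at most $\gamma/2$. ∎

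### C. The Selection Step

**Lemma 4.8** (Selection)**.** *If $\gamma\le1/10$, then with probability at least $1-p^{-3}$, SELECT returns a candidate with error at most $(1+5\gamma)\min_j\operatorname{err}(g_j)$.*

*Proof:* The estimate $\hat\Delta_{ij}$ has mean $\operatorname{err}(g_i)-\operatorname{err}(g_j)$. By Hoeffding's inequality and a union bound, with probability at least $1-p^{-3}$ every estimate is within $\gamma\operatorname{dist}(g_i,g_j)$ of its mean. A best candidate $g_j$ then passes the test in step 3. Any $g_i$ that passes satisfies

$$\operatorname{err}(g_i)-\operatorname{err}(g_j)\le2\gamma\operatorname{dist}(g_i,g_j)\le2\gamma\big(\operatorname{err}(g_i)+\operatorname{err}(g_j)\big).$$

Hence $\operatorname{err}(g_i)\le\frac{1+2\gamma}{1-2\gamma}\operatorname{err}(g_j)\le(1+5\gamma)\operatorname{err}(g_j)$. ∎
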